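# A SHORT COMPLEXITY PROOF FOR A FULL NESTEROV–TODD STEP INFEASIBLE INTERIOR-POINT ALGORITHM FOR SYMMETRIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

A short proof is given of the iteration bound of Kheirfam and Mahdavi-Amiri for their infeasible interior-point algorithm over symmetric cones. We keep their algorithm, their parameters and their assumption that the starting point dominates the sum of a complementary optimal pair. One elementary inequality controls both the feasibility step and the centering step. It shows that one centering step per main iteration suffices in place of three, which halves their bound up to integer rounding.

*Keywords:* infeasible interior-point methods, symmetric cone optimization, Euclidean Jordan algebra, Nesterov–Todd step, polynomial complexity

*Classification:* 90C51

## 1. INTRODUCTION

Symmetric cone optimization (SCO) is a common framework for linear optimization (LO), second-order cone optimization and semidefinite optimization. Its primal-dual interior-point theory goes back to Nesterov and Todd [9, 10], and its Jordan-algebraic form to Faybusovich (see [2]). Roos [12] designed an infeasible interior-point method for LO that takes only full steps. Mansouri and Roos [7] simplified its feasibility direction, and Gu, Zangiabadi and Roos [3] carried the method over to SCO. Kheirfam and Mahdavi-Amiri [6] used the simplified direction for SCO and obtained the bound $24.16\,r\log(M/\epsilon)$. Here $r$ is the rank, $M$ measures the initial gap and residuals, and $\epsilon$ is the accuracy. Later, Kheirfam [4] gave a simplified analysis of a method of the same type, and Wang et al. [16] sharpened the quadratic convergence result for centering steps. Roos [13] found a different algorithm for LO that needs no centering steps, and Kheirfam [5] extended it to SCO.

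The main difficulty in SCO is that the proximity measure is defined through a scaling point, which moves at every step. In [6], following [3], the new scaled iterate is compared with a Jordan product formed in the old scaling. This takes several similarity theorems and the spectral inequalities of Sturm [15], Schmieta and Alizadeh [14] and Rangarajan [11]. That proof also imports from [3] the quadratic convergence theorem and trace bounds for the scaling point and the iterates. (We know [4, 5, 16] only from abstracts and secondary accounts, and do not compare with them line by line.)

The proof below invokes none of these results. We write the squared proximity as an inner product that can be evaluated in any scaling, and apply $\langle \alpha,\beta\rangle\le\|(\alpha+\beta)/2\|_F^2$. The resulting Lemma 3.1 gives strict feasibility and the new proximity for both kinds of step. No Jordan product of two noncommuting elements is ever estimated.

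Several ingredients are known. The inner product formula (2) is a form of the gradient proximity measure of Nesterov and Todd [10]; see Myklebust and Tunçel [8, Corollary 2.9]. Passing to the sum and difference of the scaled directions is standard in LO. Lemma 3.3 is the SCO form of an estimate of Roos [13], and the orthogonality argument in its proof is classical (see [3, 12]). Our contribution is Lemma 3.1 and the reduction of the analysis to it.

Section 2 lists the textbook facts that we use and states the algorithm. Section 3 contains the whole proof and ends with the iteration bound. Section 4 concludes.

## 2. PRELIMINARIES

### 2.1. Euclidean Jordan algebra

Let $(V,\circ)$ be a Euclidean Jordan algebra of rank $r\ge1$ with identity $e$ and cone of squares $\mathcal K$. It carries the inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$ and the associated norm $\|\cdot\|_F$. The quadratic representation is $P(a)x=2a\circ(a\circ x)-a^2\circ x$. We use the following facts from [1, Chapters II–IV].

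**(F1)** Every $x\in V$ can be written as $\sum_{i=1}^r\lambda_i(x)c_i$ with a Jordan frame $c_1,\dots,c_r$. Functions of $x$, such as $x^{-1}$ and $x^{1/2}$, are computed on the eigenvalues $\lambda_i(x)$. One has $\operatorname{tr}(x)=\sum_i\lambda_i(x)$ and $\|x\|_F^2=\sum_i\lambda_i(x)^2$. The element $x$ lies in $\mathcal K$ (in $\operatorname{int}\mathcal K$) exactly when its eigenvalues are nonnegative (positive).

**(F2)** If $x,s\in\mathcal K$, then $\langle x,s\rangle\ge0$.

**(F3)** For $a\in\operatorname{int}\mathcal K$, the operator $P(a)$ is self-adjoint, and its eigenvalues are among the products $\lambda_i(a)\lambda_j(a)$. It maps each of $\mathcal K$ and $\operatorname{int}\mathcal K$ onto itself. For $x\in\operatorname{int}\mathcal K$,
$$P(a)e=a^2,\qquad P(a)^{-1}=P(a^{-1}),\qquad (P(a)x)^{-1}=P(a)^{-1}x^{-1}.$$

For $x,s\in\operatorname{int}\mathcal K$, the Nesterov–Todd scaling point is the unique $w\in\operatorname{int}\mathcal K$ with $P(w)s=x$ (see [2, 9]). Given $\mu>0$, put $G=P(w)^{1/2}=P(w^{1/2})$. The scaled iterate $v\in\operatorname{int}\mathcal K$ and the proximity measure are defined by
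$$x=\sqrt\mu\,Gv,\qquad s=\sqrt\mu\,G^{-1}v,\qquad \delta(x,s;\mu)=\tfrac12\|v-v^{-1}\|_F. \tag{1}$$
By (F3), we have $x-\mu s^{-1}=\sqrt\mu\,G(v-v^{-1})$ and $s-\mu x^{-1}=\sqrt\mu\,G^{-1}(v-v^{-1})$. Hence
$$4\delta(x,s;\mu)^2=\frac1\mu\,\langle x-\mu s^{-1},\,s-\mu x^{-1}\rangle. \tag{2}$$

### 2.2. Problem background

Let $A:V\to\mathbb R^m$ be linear and surjective, with adjoint $A^T$, and let $b\in\mathbb R^m$ and $c\in V$. The primal and dual problems are
$$\min\{\langle c,x\rangle:\ Ax=b,\ x\in\mathcal K\},\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\in\mathcal K\}.$$
As in [6], we assume throughout that a number $\xi>0$ is given such that some primal-dual optimal solution $(x^*,y^*,s^*)$ satisfies
$$\langle x^*,s^*\rangle=0,\qquad \xi e-x^*-s^*\in\mathcal K. \tag{3}$$
The starting point $(\xi e,0,\xi e)$ has residuals $r_p^0=b-\xi Ae$ and $r_d^0=c-\xi e$. Put
$$M=\max\{r\xi^2,\ \|r_p^0\|,\ \|r_d^0\|_F\}.$$
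We shall show that every iterate satisfies, for the current value of a parameter $\nu\in(0,1]$,
$$x,s\in\operatorname{int}\mathcal K,\qquad b-Ax=\nu r_p^0,\qquad c-A^Ty-s=\nu r_d^0,\qquad \mu=\nu\xi^2. \tag{4}$$

With $G$ and $v$ as in (1), write the search directions as $\Delta x=\sqrt\mu\,Gd_x$ and $\Delta s=\sqrt\mu\,G^{-1}d_s$. The *feasibility step* with parameter $\theta\in(0,1)$ solves
$$A\Delta x=\theta\nu r_p^0,\qquad A^T\Delta y+\Delta s=\theta\nu r_d^0,\qquad d_x+d_s=0. \tag{5}$$
The *centering step* solves
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad d_x+d_s=v^{-1}-v. \tag{6}$$
Let $\mathcal N=\ker(AG)$, so that $\mathcal N^\perp$ is the range of $GA^T$. In each system, the first two equations say that $d_x$ lies in a given translate of $\mathcal N$ and $d_s$ in a given translate of $\mathcal N^\perp$. Since $V=\mathcal N\oplus\mathcal N^\perp$ and $A^T$ is injective, each system has exactly one solution.

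**Algorithm 1** (Kheirfam and Mahdavi-Amiri [6])

> **Input:** accuracy $\epsilon>0$, update parameter $\theta\in(0,1)$, threshold $\tau>0$.
>
> Set $(x,y,s):=(\xi e,0,\xi e)$, $\mu:=\xi^2$ and $\nu:=1$.
>
> **While** $\max\{r\mu,\ \|b-Ax\|,\ \|c-A^Ty-s\|_F\}>\epsilon$:
>
> 1. Add the solution of (5) to $(x,y,s)$.
> 2. Set $\mu:=(1-\theta)\mu$ and $\nu:=(1-\theta)\nu$.
> 3. **While** $\delta(x,s;\mu)\ge\tau$, add the solution of (6) to $(x,y,s)$.

One pass through 1–3 is a *main iteration*, and each feasibility or centering step is an *inner iteration*. The three equations in (4) are preserved by construction. It remains to keep $x$ and $s$ in $\operatorname{int}\mathcal K$ and to control $\delta$.

## 3. ANALYSIS OF THE FULL STEPS

### 3.1. Effect of a full step

We describe a new pair of points, in the old scaling, by its midpoint $u$ and its half-difference $h$.

**Lemma 3.1.** Let $\mu>0$ and $G=P(a)$ with $a\in\operatorname{int}\mathcal K$. Let $u\in\operatorname{int}\mathcal K$ and $h\in V$ satisfy $\|h\|_F\le\kappa\,\lambda_{\min}(u)$, where $0\le\kappa<1$. Then
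$$x'=\sqrt\mu\,G(u+h),\qquad s'=\sqrt\mu\,G^{-1}(u-h)$$
lie in $\operatorname{int}\mathcal K$, and there is $z\in\mathcal K$ such that
$$2\delta(x',s';\mu)\le\|u-u^{-1}-z\|_F,\qquad \|z\|_F\le\frac{1}{\lambda_{\min}(u)}\cdot\frac{\kappa^2}{1-\kappa^2}.$$

*Proof.* Put $Q=P(u^{-1/2})$ and $k=Qh$. By (F3), the operator norm of $Q$ is at most $1/\lambda_{\min}(u)$, so $\|k\|_F\le\kappa<1$. Therefore
$$p:=u+h=Q^{-1}(e+k),\qquad q:=u-h=Q^{-1}(e-k)$$
lie in $\operatorname{int}\mathcal K$, and so do $x'$ and $s'$.

By (F3), $p^{-1}=Q(e+k)^{-1}$ and $q^{-1}=Q(e-k)^{-1}$. Applying the identity $\frac12\left(\frac1{1+t}+\frac1{1-t}\right)=1+\frac{t^2}{1-t^2}$ to the eigenvalues of $k$ gives
$$\tfrac12(p^{-1}+q^{-1})=u^{-1}+z,\qquad z:=Q\big(k^2\circ(e-k^2)^{-1}\big)\in\mathcal K.$$
The bound on $\|z\|_F$ follows, because $\|k^2\circ(e-k^2)^{-1}\|_F\le\|k^2\|_F/(1-\kappa^2)$ and $\|k^2\|_F\le\kappa^2$.

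Finally, $x'-\mu(s')^{-1}=\sqrt\mu\,G(p-q^{-1})$ and $s'-\mu(x')^{-1}=\sqrt\mu\,G^{-1}(q-p^{-1})$. From (2) and $\langle\alpha,\beta\rangle\le\|(\alpha+\beta)/2\|_F^2$ we get
$$4\delta(x',s';\mu)^2=\langle p-q^{-1},\,q-p^{-1}\rangle\le\Big\|\frac{p+q}2-\frac{p^{-1}+q^{-1}}2\Big\|_F^2=\|u-u^{-1}-z\|_F^2.\qquad\square$$

Quadratic convergence of the centering step is a special case.

**Lemma 3.2.** Let $x,s\in\operatorname{int}\mathcal K$ and $\delta:=\delta(x,s;\mu)<1$. Then the centering step produces $x^+,s^+\in\operatorname{int}\mathcal K$ with
$$\delta(x^+,s^+;\mu)\le\frac{\delta^2}{\sqrt2\,(1-\delta^2)}.$$

*Proof.* Put $u=\frac12(v^{-1}+v)$, $t=\frac12(v^{-1}-v)$ and $h=\frac12(d_x-d_s)$. By (6), $v+d_x=u+h$ and $v+d_s=u-h$. Since $d_x\in\mathcal N$ and $d_s\in\mathcal N^\perp$, we have $\|h\|_F=\|t\|_F=\delta$. Moreover $u^2=e+t^2$, so $\lambda_{\min}(u)\ge1$. Thus Lemma 3.1 applies with $\kappa=\delta$.

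The elements $u-u^{-1}=u^{-1}\circ t^2$ and $z$ both lie in $\mathcal K$, and both have norm at most $\delta^2/(1-\delta^2)$. Their inner product is nonnegative by (F2), so their difference has norm at most $\sqrt2\,\delta^2/(1-\delta^2)$. $\square$

### 3.2. An upper bound for the feasibility direction

**Lemma 3.3.** Suppose that (4) holds, and let $d=d_x=-d_s$ be given by (5). Then
$$\|d\|_F\le\frac{\theta\,(\|v\|_F^2+r)}{\lambda_{\min}(v)}.$$

*Proof.* By (3) and (F3), the elements
$$g_x=\frac\nu{\sqrt\mu}\,G^{-1}(\xi e-x^*),\qquad g_s=\frac\nu{\sqrt\mu}\,G(\xi e-s^*)$$
lie in $\mathcal K$. Since $r_p^0=-A(\xi e-x^*)$ and $r_d^0=A^Ty^*-(\xi e-s^*)$, system (5) gives $d+\theta g_x\in\mathcal N$ and $d-\theta g_s\in\mathcal N^\perp$. So $d$ is the sum of the orthogonal projections of $-\theta g_x$ onto $\mathcal N^\perp$ and of $\theta g_s$ onto $\mathcal N$. Hence
$$\|d\|_F\le\theta\,(\|g_x\|_F+\|g_s\|_F). \tag{7}$$
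For $g\in\mathcal K$ we have $\lambda_{\min}(v)\|g\|_F\le\lambda_{\min}(v)\operatorname{tr}(g)\le\langle v,g\rangle$, because $v-\lambda_{\min}(v)e\in\mathcal K$. Together with (1) and (F2), this yields
$$\lambda_{\min}(v)\|d\|_F\le\theta\langle v,g_x+g_s\rangle=\frac{\theta\nu}\mu\big(\langle s,\xi e-x^*\rangle+\langle x,\xi e-s^*\rangle\big)\le\frac\theta\mu\,\nu\xi\operatorname{tr}(x+s). \tag{8}$$

Now put $\bar x=\nu\xi e+(1-\nu)x^*$ and $\bar s=\nu\xi e+(1-\nu)s^*$. By (3),
$$\langle\bar x,\bar s\rangle=\nu^2\xi^2r+\nu(1-\nu)\xi\operatorname{tr}(x^*+s^*)\le\nu\xi^2r=\mu r.$$
By (4), $x-\bar x$ lies in the kernel of $A$ and $s-\bar s$ in the range of $A^T$, so these two elements are orthogonal. Using (F2) once more,
$$\nu\xi\operatorname{tr}(x+s)\le\langle x,\bar s\rangle+\langle\bar x,s\rangle=\langle x,s\rangle+\langle\bar x,\bar s\rangle\le\mu\,(\|v\|_F^2+r).$$
Substitution into (8) proves the lemma. $\square$

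**Lemma 3.4.** Suppose that (4) holds, $\delta(x,s;\mu)\le\frac1{16}$ and $0<\theta\le\frac1{6r}$. Then the feasibility step produces $x^f,s^f\in\operatorname{int}\mathcal K$ with $\delta(x^f,s^f;\mu^+)^2<\frac1{13}$, where $\mu^+=(1-\theta)\mu$.

*Proof.* Put $\rho=\frac{16}{15}$ and $\sigma=\sqrt{1-\theta}\ge\frac56$. Every eigenvalue $\lambda$ of $v$ satisfies $|\lambda-\lambda^{-1}|\le\frac18<\rho-\rho^{-1}$, so $\rho^{-1}<\lambda<\rho$.

The pair $(x^f,s^f)$ has the form required in Lemma 3.1, with $\mu^+$ in place of $\mu$, $u=v/\sigma$ and $h=d/\sigma$. By Lemma 3.3,
$$\frac{\|h\|_F}{\lambda_{\min}(u)}=\frac{\|d\|_F}{\lambda_{\min}(v)}\le\frac{\rho^2(\rho^2+1)}6<0.406<\frac1{\sqrt6}.$$
So Lemma 3.1 applies with $\kappa^2=\frac16$. It gives $x^f,s^f\in\operatorname{int}\mathcal K$ and $\|z\|_F\le\rho/5$. Furthermore,
$$\|u-u^{-1}\|_F=\Big\|\sigma(v-v^{-1})+\frac\theta\sigma\,v\Big\|_F\le\frac18+\frac{\theta\rho\sqrt r}\sigma\le\frac18+\frac\rho5.$$
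By the triangle inequality, $\delta(x^f,s^f;\mu^+)\le\frac1{16}+\frac\rho5<0.276<\frac1{\sqrt{13}}$. $\square$

### 3.3. Complexity

**Theorem 3.5.** Assume (3), and let $\tau=\frac1{16}$, $0<\theta\le\frac1{6r}$ and $0<\epsilon<M$. Then Algorithm 1 is well defined and takes at most one centering step in each main iteration. It stops after at most
$$2\left\lceil\frac1\theta\log\frac M\epsilon\right\rceil$$
inner iterations. In particular, for $\theta=\frac1{6.04r}$ the number of inner iterations is at most
$$24.16\,r\log\frac{\max\{r\xi^2,\ \|r_p^0\|,\ \|r_d^0\|_F\}}\epsilon \tag{9}$$
whenever the number (9) is at least $2$.

*Proof.* The starting point satisfies (4) and has $\delta=0$. Suppose that a main iteration begins with (4) and $\delta<\frac1{16}$. By Lemma 3.4, after the feasibility step and the update of $\mu$ and $\nu$ we have (4) and $\delta^2<\frac1{13}$. If a centering step is taken, then by Lemma 3.2 it preserves (4) and gives
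$$\delta<\frac1{12\sqrt2}<\frac1{16}.$$
Thus the main iteration ends after at most two inner iterations, again with (4) and $\delta<\frac1{16}$.

By (4), after $j$ main iterations the quantity in the stopping test equals $(1-\theta)^jM\le M\exp(-\theta j)$. So there are at most $\lceil T\rceil$ main iterations, where $T=\theta^{-1}\log(M/\epsilon)$. For $\theta=\frac1{6.04r}$ the number (9) equals $4T$, and $2\lceil T\rceil\le4T$ for $T\ge\frac12$. $\square$

**Remark 3.6 (rounding).** Theorem 3.7 of [6] states (9) without rounding up the number of main iterations, and its proof assumes $r\ge2$. With rounding, its count is $4\lceil T\rceil$, twice ours. For completeness we settle the degenerate cases of the unrounded statement. If $\epsilon\ge M$, no step is taken. If $0<4T<1$, then (9) cannot hold, because one step is taken.

If $1\le4T<2$, there is exactly one main iteration, and for $r\ge2$ it needs no centering step, so (9) still holds. Indeed, in this iteration $v=e$ and $G$ is the identity, so (7) gives $\|d\|_F\le2\theta\sqrt r\le\sqrt\theta$. The new points are $\xi(e\pm d)$, and the numbers $t_i=(1-\lambda_i(d)^2)/(1-\theta)$ lie in $[1,\frac1{1-\theta}]$. By (2),
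$$4\delta^2=\sum_{i=1}^r\frac{(t_i-1)^2}{t_i}\le\frac{r\theta^2}{1-\theta}\le\frac1{66}<4\tau^2.$$
For $r=1$ the unrounded bound can fail in this range: the instance $A=b=c=\xi=1$ takes two steps.

**Remark 3.7.** The analysis in [6] uses $\langle x,s\rangle=r\mu$ at the start of every main iteration. This can fail when the centering loop has been skipped, and we have not used it. If one centering step is always taken, the proof of Theorem 3.5 is unchanged. The equality then does hold, since in Lemma 3.2 we have $\langle x^+,s^+\rangle=\mu(\|u\|_F^2-\|h\|_F^2)=r\mu$.

## 4. CONCLUSIONS

Under assumption (3), the iteration bound of [6] follows from two estimates: one for the proximity of a pair in terms of its midpoint and half-difference, and one for the length of the feasibility direction. Both use only the spectral theorem and basic properties of the cone and its quadratic representation. For the parameters of [6], they show that a main iteration costs at most two inner iterations instead of four. The order $O(r\log(M/\epsilon))$ of the bound is unchanged.
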